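\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle_T}

\title{Filtered data based estimators for colored noise\\ without the white noise limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identification of a stochastic differential equation from one trajectory of its colored noise approximation, in which the noise is a hidden Ornstein--Uhlenbeck process with correlation time of order $\eps^2$. Pavliotis, Reich and Zanoni proved that an estimator built from filtered data recovers the drift when first $T\to\infty$ and then $\eps\to0$. We remove the second limit. Combining iterated filters with a convex extrapolation step, we construct an estimator which uses no information on the noise and is strongly consistent for every fixed small $\eps$. Its error is of order $T^{-1/2}$ uniformly in $\eps$, and in every joint limit it has the Gaussian law of the white noise maximum likelihood estimator. For a class of multiplicative noises we also recover the L\'evy area correction at fixed $\eps$. Finally, we show in a linear model that, over noises of unbounded dimension, the minimax rate drops to exactly $T^{-(1-\eps^2)/2}$.
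\end{abstract}

\section{Introduction}

Random forcing in physical systems has a short but positive correlation time. A standard model for it is a fast Ornstein--Uhlenbeck (OU) process, with correlation time of order $\eps^2$. As $\eps\to0$, the forced system converges to a stochastic differential equation (SDE) with white noise. If the noise is multiplicative, the limit contains an extra drift, the L\'evy area correction \cite[Section 5.1]{Pav14}. One would like to calibrate the white noise equation, but the data come from the colored system. This mismatch matters, because the maximum likelihood estimator (MLE) of the limit equation stays biased however small $\eps$ is \cite{PaS07,PRZ}.

A successful remedy, introduced for multiscale diffusions in \cite{AGP}, is to insert a filtered copy of the trajectory into the MLE. Pavliotis, Reich and Zanoni \cite{PRZ} brought this method to colored noise. Their main theorem states that the estimator with filtering width $\delta$, computed from observations on $[0,T]$, recovers the drift coefficient $\theta$ in the sense that
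\begin{equation}\label{eq:PRZ}
\lim_{\eps\to0}\lim_{T\to\infty}\widehat\theta^{\,\delta}_{\exp}(X^\eps,T)=\theta\qquad\text{a.s.}
\end{equation}
They prove the same for one model with L\'evy area correction, and an $L^2$ version on the torus for stochastic gradient descent in continuous time. For a scalar linear equation they also derive formally a central limit theorem in the regime $T\ll\eps^{-4}$. Double limits of the form \eqref{eq:PRZ} are established for multiscale Langevin dynamics in \cite{GaZ23,HiZ24}. More recently, limit theorems with $T=T_\eps\to\infty$ as $\eps\to0$ were obtained for homogenized diffusions and for a minimum distance estimator \cite{BoK25,BKP25}. In all these results the true parameter is reached only as $\eps\to0$.

However, $\eps$ is a property of the system, and the observer can only increase $T$. At fixed $\eps$ the estimator in \eqref{eq:PRZ} converges to a wrong value. An alternative is to model the noise explicitly. This is classical for regression with autoregressive errors \cite{Sar59} and for linear systems \cite{SoS83}; see also \cite{GaG26} for partially observed OU processes and \cite{LeP18,DRLW26} for drift reconstruction under OU forcing. We are not aware of a result in this direction which is uniform as $\eps\to0$, or which recovers the L\'evy area correction of a hidden noise of unknown dimension.

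The main contribution of this article is a filtered data estimator for which the outer limit in \eqref{eq:PRZ} is not needed. It uses neither $\eps$, nor the coefficients of the noise, nor its dimension, and it applies to linear and nonlinear drifts on $\R^d$. We prove that it converges to $\theta$ almost surely for every fixed small $\eps$, at the rate $T^{-1/2}$ uniformly in $\eps$. When $\eps\to0$ and $T\to\infty$, with no relation between the two, it has the same limit law as the MLE computed from white noise data. The diffusion coefficient and the L\'evy area correction of the limit equation are also recovered at fixed $\eps$. The method exploits the fact that the hidden noise is finite-dimensional, and we prove matching minimax bounds which show that fast decay of correlations alone would not be enough.

Several ingredients are known. Filtered data act as instrumental variables \cite{SoS83}, and cascades of exponential filters are the Poisson moment functionals of system identification \cite{SaR83}. Cancelling correlated errors in instrumental moment equations by a fitted polynomial goes back to Sargan \cite{Sar59}. Our extrapolation step is a constrained form of the Shanks transformation \cite{Sha55}, close to \cite{SAB16}. Its stability comes from commuting a fitted filter with an ideal one, an argument from the adaptive filtering theory of Juditsky and Nemirovski \cite{JuN09,OHJN16}. The ergodic estimates use perturbed test functions \cite{BlP78}. What ties these tools together here is a pathwise recursion for the bias of iterated filters, whose remainder we control uniformly in $\eps$.

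\paragraph{Outline.} Section~\ref{sec:setting} describes the model. In Section~\ref{sec:estimation} we construct the estimator and state the main results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:Levy} deals with the L\'evy area correction, and Section~\ref{sec:minimax} with the minimax bounds. Some open questions are collected in Section~\ref{sec:conclusion}.

\section{Problem setting}\label{sec:setting}

For $0<\eps\le1$, let $X^\eps_t\in\R^d$ and $Y^\eps_t\in\R^n$ solve
\begin{equation}\label{eq:system}
\begin{aligned}
\mathrm dX^\eps_t&=g(X^\eps_t)\Big(\theta f(X^\eps_t)+G\frac{Y^\eps_t}{\eps}\Big)\dd t,\\
\mathrm dY^\eps_t&=-\frac{A}{\eps^2}Y^\eps_t\dd t+\frac\sigma\eps\dd W_t,
\end{aligned}
\end{equation}
where $W$ is a standard Brownian motion and the initial conditions are deterministic and independent of $\eps$. The functions $f\colon\R^d\to\R^\ell$ and $g\colon\R^d\to\R^{d\times d}$ are known. The matrices $\theta\in\R^{d\times\ell}$, $G\in\R^{d\times n}$, $A$ and $\sigma$, the dimension $n$ and the parameter $\eps$ are unknown. We observe $(X^\eps_t)_{t\in[0,T]}$. By the \emph{model} we mean all the data in \eqref{eq:system} except $\eps$. The choice $g=I$ is the additive noise setting of \eqref{eq:PRZ}.

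Let $\Sigma_\infty$ be the stationary covariance of $Y^\eps$, which solves $A\Sigma_\infty+\Sigma_\infty A^\top=\sigma\sigma^\top$, and set
\[
D=G\Sigma_\infty A^{-\top}G^\top,\qquad S=GA^{-1}\sigma,\qquad\text{so that}\qquad SS^\top=D+D^\top=:2D^S .
\]
Denote by $g_i$ the columns of $g$ and let $\Gamma_i=g_i\cdot\nabla$. The white noise limit of $X^\eps$ is \cite[Section 5.1]{Pav14}
\begin{equation}\label{eq:limit}
\mathrm dX_t=\big(g(X_t)\theta f(X_t)+b(X_t)\big)\dd t+g(X_t)S\dd W_t,\qquad b=\sum_{i,j}D_{ij}\Gamma_ig_j,
\end{equation}
where $b$ is the L\'evy area correction. Its generator is
\[
\mathcal L=\sum_i(\theta f)_i\Gamma_i+\sum_{i,j}D_{ij}\Gamma_i\Gamma_j .
\]
Hence the pair $(\theta,D)$ determines the limit equation. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $u\otimes v=uv^\top$.

\begin{assumption}\label{as:main}
There is $\mathfrak c>0$ with $Ay\cdot y\ge\mathfrak c\|y\|^2$ for all $y$, and $D^S$ is positive definite. The function $f$ is of class $C^2$ and its components are linearly independent. The function $g$ is smooth and $g(x)$ is invertible for all $x$. Moreover, one of the following holds.
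\begin{itemize}
\item[(A)] \emph{Additive noise.} We have $g=I$, the function $f$ and its first two derivatives grow at most polynomially, and there are $\mathfrak a,\mathfrak b>0$ and $r\ge2$ such that
\begin{equation}\label{eq:diss}
\theta f(x)\cdot(x+u)\le\mathfrak a(1+\|u\|^r)-\mathfrak b\|x\|^2\qquad\text{for all }x,u\in\R^d.
\end{equation}
\item[(M)] \emph{Multiplicative noise.} The functions $f$, $\Gamma_if$, $\Gamma_i\Gamma_jf$ are bounded. There is a smooth $V\ge0$, tending to infinity at infinity, such that $\Gamma_iV$, $\Gamma_i\Gamma_jV$, $\Gamma_i\Gamma_j\Gamma_kV$ are bounded and $\limsup_{\|x\|\to\infty}\mathcal LV(x)<0$.
\end{itemize}
\end{assumption}

The Lyapunov functions $\|x\|^2$ in case (A) and $V$ in case (M) show that \eqref{eq:system} and \eqref{eq:limit} have global solutions. Since \eqref{eq:limit} is elliptic, they also show that it has a unique invariant probability measure $\mu$, which has full support \cite[Chapters 3 and 4]{Kha12}. In case (A) all the moments of $\mu$ are finite. By linear independence, the matrix
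\[
M=\E^\mu[f(X)\otimes f(X)]
\]
is positive definite.

\begin{remark}
For $u=0$, inequality \eqref{eq:diss} is the dissipativity condition of \cite[Assumption 3.1]{PRZ}. We require the version with $u$, together with polynomial growth, in order to prove moment bounds which are uniform in $\eps$. If $d=1$ the two versions are equivalent, as one sees by separating the cases $|x|\ge2|u|$ and $|x|<2|u|$. In any dimension, Young's inequality gives \eqref{eq:diss} when $\|f(x)\|\le C(1+\|x\|^s)$ and $\theta f(x)\cdot x\le C-c\|x\|^{s+1}$ for some $s\ge1$. This includes dissipative linear and double-well drifts. On the other hand, we do not need the inequality $2\mathfrak b\mathfrak c>\|G\|^2$, the stable equilibrium, or the coercivity of the filtered Gram matrix required in \cite[Assumptions 3.1 and 3.8]{PRZ}. Case (M) contains the multiplicative model of \cite{PRZ}, see Section~\ref{sec:Levy}.
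\end{remark}

\section{Parameter estimation at fixed correlation time}\label{sec:estimation}

From now on $X$ and $Y$ denote the solution of \eqref{eq:system}, and $T\ge2$. For a process $u$ and a width $\delta>0$ we write
\[
\av{u}=\frac1T\int_0^Tu_t\dd t,\qquad\|u\|_T=\av{\|u\|^2}^{1/2},\qquad(Ku)_t=\int_0^t\frac1\delta e^{-(t-s)/\delta}u_s\dd s .
\]
We also set
\[
F_t=f(X_t),\qquad\xi_t=GY_t/\eps,\qquad U_t=g(X_t)^{-1}\dot X_t=\theta F_t+\xi_t .
\]
The processes $F$ and $U$ are observed. We say that $\chi_T=O_P(a_T)$ \emph{uniformly} in some parameters if $\lim_{\rho\to\infty}\limsup_{T\to\infty}\sup\Prob(\|\chi_T\|>\rho a_T)=0$, where the supremum is over these parameters.

\subsection{The bias of a single filter}

For $g=I$, the estimator in \eqref{eq:PRZ} is $\widehat\theta^{\,\delta}_{\exp}=\av{\dot X\otimes f(KX)}\av{f(X)\otimes f(KX)}^{-1}$, see \cite[Theorem 3.12]{PRZ}. The next example shows that it has to be modified.

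\begin{example}\label{ex:OU}
Let all dimensions be one, $g=1$, $f(x)=-x$ and $Z=KX$. At stationarity, the equations for $X^2$, $\xi Z$ and $XZ$ give
\[
\E[\xi X]=\theta\E[X^2],\qquad\E[\xi Z]=\frac{\eps^2\,\E[\xi X]}{\eps^2+A\delta},\qquad(1+\theta\delta)\E[XZ]=\E[X^2]+\delta\E[\xi Z].
\]
Therefore, by the ergodic theorem, for all $\eps,\delta>0$,
\[
\lim_{T\to\infty}\widehat\theta^{\,\delta}_{\exp}=\theta-\frac{\E[\xi Z]}{\E[XZ]}=\frac{A\delta}{A\delta+\eps^2(1+\theta\delta)}\,\theta\ne\theta .
\]
The example also shows that some smallness of $\eps$ is necessary for any estimator. Indeed, for zero initial conditions, exchanging the rates $\theta$ and $A/\eps^2$ does not change the law of $X$.
\end{example}

\subsection{Coupling filtered data with extrapolation}

Fix an integer $N\ge1$. We filter $F$ repeatedly and define, for $0\le k\le2N+1$,
\[
Z^k=K^kF,\qquad R_k=\av{U\otimes Z^k},\qquad M_k=\av{F\otimes Z^k}.
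\]
We will see that, up to random fluctuations, the bias $R_k-\theta M_k$ has the form $GQ^kB_0$, where
\[
Q=(I+\delta\eps^{-2}A)^{-1}.
\]
Such a sequence is annihilated by the characteristic polynomial of $Q$. The data need not determine this polynomial, but we will show that any polynomial with small coefficients which fits the data works as well. Let
\[
\mathcal P_N=\Big\{p=(p_0,\dots,p_N)\in\R^{N+1}:\ \sum_jp_j=1,\ \sum_j|p_j|\le2\Big\}.
\]
For a sequence of matrices $u=(u_1,\dots,u_{2N+1})$ put $(p\star u)_k=\sum_{j=0}^Np_ju_{k+j}$, and consider the convex problem
\begin{equation}\label{eq:program}
\min_{p\in\mathcal P_N,\ c}\ \max_{1\le k\le N+1}\|(p\star u)_k-c\|,
\end{equation}
where $c$ is a matrix of the same size as the $u_k$. We denote by $\mathcal E(u)$ the component $c$ of the minimizer of least Euclidean norm. The estimator is defined by the iteration
\begin{equation}\label{eq:estimator}
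\theta_0=0,\qquad\theta_{i+1}=\theta_i+\mathcal E\big((R_k-\theta_iM_k)_{k=1}^{2N+1}\big)M_0^{-1},\qquad\widehat\theta^{N,\delta}_T=\theta_{\lceil\log_2T\rceil},
\end{equation}
with the convention that $M_0^{-1}=0$ if $M_0$ is singular. Given $c_0\in(0,1]$, we call the triple $(\eps,\delta,N)$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
N\ge n,\qquad3n\eps^2\le\mathfrak c\delta,\qquad N^2\delta\le c_0 .
\end{equation}
The proofs of the next two theorems are given in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{as:main} hold. There is $c_0\in(0,1]$, depending only on the model, such that for every admissible triple
\[
\lim_{T\to\infty}\widehat\theta^{N,\delta}_T=\theta\qquad\text{a.s.}
\]
Moreover, uniformly over the admissible triples, $\widehat\theta^{N,\delta}_T-\theta=O_P(T^{-1/2})$ and
\begin{equation}\label{eq:expansion}
\widehat\theta^{N,\delta}_T-\theta=\zeta_TM_0^{-1}+O_P\big(N\sqrt{\delta/T}\big),\qquad\text{where}\quad\zeta_T=\frac1T\int_0^TS\dd W_t\otimes F_t .
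\end{equation}
\end{theorem}

\begin{remark}
One pair $(N,\delta)$ with $N\ge n$ and $N^2\delta\le c_0$ serves all $\eps^2\le\mathfrak c\delta/(3n)$. The statistics $R_k$ and $M_k$ can be updated online, because $\dot Z^k=(Z^{k-1}-Z^k)/\delta$. For $g=I$ the data need not be differentiated, since $R_k=T^{-1}X_T\otimes Z^k_T-\av{X\otimes\dot Z^k}$ for $k\ge1$.
\end{remark}

\subsection{Data-driven choice of the filters}

Condition \eqref{eq:admissible} involves unknown quantities. Since $\|U\|_T$ is of order $1/\eps$, we can let the data choose the filters. Define
\begin{equation}\label{eq:tuning}
\widehat N=\max\{1,\lceil\log_2\|U\|_T\rceil\},\qquad\widehat\delta=2^{-\widehat N},\qquad\widehat\theta_T=\widehat\theta_T^{\widehat N,\widehat\delta}.
\end{equation}
This estimator depends only on the observed path and on the functions $f$ and $g$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
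Let Assumption~\ref{as:main} hold. There is $\eps_0\in(0,1/2]$, depending only on the model, with the following properties.
\begin{itemize}
\item[(i)] For every fixed $\eps\le\eps_0$ we have $\lim_{T\to\infty}\widehat\theta_T=\theta$ almost surely.
\item[(ii)] We have $\widehat\theta_T-\theta=O_P(T^{-1/2})$ uniformly in $\eps\in(0,\eps_0]$.
\item[(iii)] Along any sequence with $\eps\to0$ and $T\to\infty$, the matrix $\sqrt T(\widehat\theta_T-\theta)$ converges in law to a centered Gaussian matrix $\Xi$ with
\[
\E[\Xi_{ik}\Xi_{jl}]=2D^S_{ij}\,(M^{-1})_{kl}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
The law of $\Xi$ is the limit law of the MLE of $\theta$ when the white noise equation \eqref{eq:limit} is observed and $D$ is known. In Example~\ref{ex:OU} with $\theta=G=A=\sigma=1$ its variance is $2$. For comparison, the formal computation in \cite[Section 6.3]{PRZ} gives the variance $2(1+\delta)$ for $\widehat\theta^{\,\delta}_{\exp}$, and it requires $T\ll\eps^{-4}$.
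\end{remark}

\section{Convergence analysis}\label{sec:proofs}

The analysis has three parts. We first prove ergodic estimates which are uniform in $\eps$. We then derive the recursion for the bias and show that \eqref{eq:program} removes it. Finally, we combine the two. Assumption~\ref{as:main} is in force, and the constants $C$ depend on the model but not on $\eps,\delta,N,T$.

\subsection{Ergodic properties}

We say that a property holds \emph{eventually} if the probability that it fails for some $T\ge T_0$ tends to zero as $T_0\to\infty$, uniformly in the parameters under consideration. For fixed parameters, it then holds almost surely for all large $T$. We write $o(1)$ for a quantity whose norm is eventually below any given positive number. Three elementary facts are used repeatedly.
\begin{itemize}
\item[(a)] If $H$ is adapted and $\sup_t\E\|H_t\|^2\le C$, then $T^{-1}\int_0^TH_t\dd W_t=o(1)$. Indeed, by Doob's inequality, its norm exceeds $\eta$ for some $T\in[2^j,2^{j+1}]$ with probability at most $C\eta^{-2}2^{-j}$.
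\item[(b)] The process $\bar Y_s=Y_{\eps^2s}$ is a stable OU process whose law does not depend on $\eps$. Its moments are bounded, it obeys the ergodic theorem, and $\|\bar Y_s\|^2/s\to0$ a.s. Since $T/\eps^2\ge T$, we get $\eps^2\|Y_T\|^2/T=o(1)$ and $\av{P(Y)}=\int P\dd\mathcal N(0,\Sigma_\infty)+o(1)$ for every polynomial $P$.
\item[(c)] The kernel of $K$ is a probability density. Hence $\|Ku\|_T\le\|u\|_T$ and $\sup_t\E\|(Ku)_t\|^p\le\sup_t\E\|u_t\|^p$ for $p\ge1$. By the Cauchy--Schwarz inequality, $\|(Ku)_T\|\le\sqrt{T/\delta}\,\|u\|_T$.
\end{itemize}

Let $\Lambda_t=1+\|X_t\|+\|Y_t\|$ in case (A), and $\Lambda_t=1+\|Y_t\|$ in case (M).

\begin{lemma}\label{lem:moments}
For every $p\ge1$ there is $C_p$ such that, uniformly in $\eps\in(0,1]$, we have $\sup_t\E\Lambda_t^p\le C_p$, and $\av{\Lambda^p}\le C_p$ eventually.
\end{lemma}

\begin{proof}
By (b), we only have to treat $X$ in case (A). The process $\widetilde X=X+\eps GA^{-1}Y$ satisfies $\mathrm d\widetilde X=\theta f(X)\dd t+S\dd W$, and \eqref{eq:diss} yields
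\[
\theta f(X)\cdot\widetilde X\le C(1+\|Y\|^r)-\tfrac{\mathfrak b}2\|\widetilde X\|^2 .
\]
For an integer $p\ge1$, It\^o's formula and Young's inequality give
\[
\mathrm d\|\widetilde X\|^{2p}\le\Big(C_p(1+\|Y\|^{rp})-\tfrac{\mathfrak b}2\|\widetilde X\|^{2p}\Big)\dd t+2p\|\widetilde X\|^{2p-2}\widetilde X\cdot S\dd W .
\]
Multiplying by $e^{\mathfrak bt/2}$, localizing and using Fatou's lemma, we obtain $\sup_t\E\|\widetilde X_t\|^{2p}\le C_p$ for every $p$. We can then integrate the inequality over $[0,T]$, divide by $T$, and apply (a) and (b). This gives $\av{\|\widetilde X\|^{2p}}\le C_p+o(1)$.
\end{proof}

The next lemma shows that the filtered data are close to $F$. Let $\omega_T=\|F-KF\|_T$. By (c),
\begin{equation}\label{eq:increments}
\|Z^k-Z^{k-1}\|_T\le\omega_T,\qquad m_T:=\max_{k\le2N+1}\|M_k-M_0\|\le(2N+1)\|F\|_T\,\omega_T .
\end{equation}

\begin{lemma}\label{lem:filter}
Uniformly in $\delta\le1$ and $\eps^2\le\mathfrak c\delta$, we have $\E\omega_T^2\le C\delta$, and $\omega_T^2\le C\delta$ eventually.
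\end{lemma}

\begin{proof}
Let $\widetilde F=f(X)+\eps\sum_j(GA^{-1}Y)_j\Gamma_jf(X)$. Since
\begin{equation}\label{eq:noise}
\xi\dd t=S\dd W-\eps GA^{-1}\dd Y,
\end{equation}
the terms of order $1/\eps$ in $\mathrm d\widetilde F$ cancel, and $\mathrm d\widetilde F=\alpha\dd t+\beta\dd W$ with
\[
\alpha=\sum_i(\theta f)_i\Gamma_if+\sum_{i,j}(\eps\theta f+GY)_i(GA^{-1}Y)_j\Gamma_i\Gamma_jf,\qquad\beta\dd W=\sum_j\Gamma_jf\,(S\dd W)_j .
\]
For some $p$, the norms of $F$, $(\widetilde F-F)/\eps$, $\alpha$ and $\beta$ are at most $C\Lambda^p$. The process $w=\widetilde F-K\widetilde F$ solves $\mathrm dw=(\alpha-w/\delta)\dd t+\beta\dd W$. By It\^o's formula and the bound $2w\cdot\alpha\le\|w\|^2/\delta+\|\alpha\|^2$,
\[
\frac{\|w\|_T^2}\delta\le\frac{\|w_0\|^2}T+\|\alpha\|_T^2+\|\beta\|_T^2+\frac2T\int_0^Tw\cdot\beta\dd W .
\]
The moments of $w$ are bounded, by (c) and Lemma~\ref{lem:moments}. So the last term is centered, and it is $o(1)$ by (a). The right-hand side is therefore at most $C$, both in expectation and eventually. We conclude from $\omega_T\le\|w\|_T+2\|\widetilde F-F\|_T\le\|w\|_T+C\eps\|\Lambda^p\|_T$.
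\end{proof}

We now turn to the Gram matrix $M_0$. We use Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EtK86} in the following form. A probability measure $\nu$ with $\nu(\mathcal L\varphi)=0$ for all $\varphi\in C_c^\infty(\R^d)$ is invariant for \eqref{eq:limit}, and hence $\nu=\mu$.

\begin{lemma}\label{lem:Gram}
For every $\eta>0$ there is $\eps_1>0$ such that $\|M_0-M\|\le\eta$ eventually, uniformly in $\eps\le\eps_1$.
\end{lemma}

\begin{proof}
Let $\nu_T$ be the occupation measure, given by $\nu_T(\varphi)=\av{\varphi(X)}$.

\emph{Step 1: approximate invariance.} Let $\varphi$ be smooth and bounded below, and suppose that $(1+\|f\|)\Gamma_{i_1}\cdots\Gamma_{i_k}\varphi$ is bounded for $k=1,2,3$. We claim that
\begin{equation}\label{eq:approxinv}
\nu_T(\mathcal L\varphi)\ge-C_\varphi\eps+o(1).
\end{equation}
The generator of \eqref{eq:system} is $\mathcal L^\eps=\eps^{-2}\mathcal L_0+\sum_i(\eps^{-1}Gy+\theta f)_i\Gamma_i$, where $\mathcal L_0$ is the generator of $\bar Y$. The quadratic forms $\chi_{ij}(y)=\int_0^\infty(Ge^{-As}y)_i(GA^{-1}e^{-As}y)_j\dd s$ satisfy
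\[
\mathcal L_0\chi_{ij}=D_{ij}-(Gy)_i(GA^{-1}y)_j,
\]
because the two sides differ by a constant and both are centered under $\mathcal N(0,\Sigma_\infty)$. Define
\[
\varphi^\eps=\varphi+\eps\sum_j(GA^{-1}y)_j\Gamma_j\varphi+\eps^2\sum_{i,j}\chi_{ij}(y)\Gamma_i\Gamma_j\varphi .
\]
In $\mathcal L^\eps\varphi^\eps$ the terms of order $1/\eps$ cancel, and those of order one add up to $\mathcal L\varphi$. Hence
\[
|\mathcal L^\eps\varphi^\eps-\mathcal L\varphi|\le C_\varphi\eps(1+\|y\|^3),\qquad\|\nabla_y\varphi^\eps\|\le C_\varphi\eps(1+\|y\|),\qquad\varphi^\eps\ge-C_\varphi(1+\eps^2\|y\|^2).
\]
It\^o's formula for $\varphi^\eps(X_t,Y_t)$, together with (a) and (b), gives \eqref{eq:approxinv}.

\emph{Step 2: tightness.} For each $j\ge1$ there is a compact set $\mathcal K_j$ such that $\nu_T(\mathcal K_j^c)\le1/j$ eventually, uniformly in $\eps$ below a threshold depending on $j$. In case (A) this follows from Lemma~\ref{lem:moments}. In case (M), take a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[2,\infty)$, and let $\varphi=\rho\psi(V/\rho)$. There is $c>0$ such that, for all large $\rho$,
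\[
\mathcal L\varphi=\psi'(V/\rho)\mathcal LV+\rho^{-1}\psi''(V/\rho)\sum_{i,j}D_{ij}\Gamma_iV\,\Gamma_jV\le-c\mathbf 1_{\{V\ge2\rho\}}+C/\rho .
\]
By \eqref{eq:approxinv}, $c\,\nu_T(V\ge2\rho)\le C/\rho+C_\rho\eps+o(1)$. We choose first $\rho$ large and then $\eps$ small.

\emph{Step 3: compactness.} Choose $\varphi_j\in C_c^\infty$ such that the functions $\mathcal L\varphi_j$ are dense in $\mathcal LC_c^\infty$ for the supremum norm. Let $\mathcal A_J$ be the set of probability measures $\nu$ such that
\[
\nu(\|f\|^4)\le C,\qquad|\nu(\mathcal L\varphi_j)|\le1/J\quad\text{and}\quad\nu(\mathcal K_j^c)\le1/j\quad\text{for all }j\le J,
\]
where $C$ comes from Lemma~\ref{lem:moments}. By Step 1 for $\pm\varphi_j$ and Step 2, for each $J$ we have $\nu_T\in\mathcal A_J$ eventually, uniformly in small $\eps$. Any sequence $\nu^J\in\mathcal A_J$ is tight, and by Echeverr\'ia's theorem its only limit point is $\mu$. The bound on $\nu^J(\|f\|^4)$ then gives $\nu^J(f\otimes f)\to M$. So $\|\nu(f\otimes f)-M\|\le\eta$ on $\mathcal A_J$ for large $J$. Since $M_0=\nu_T(f\otimes f)$, the lemma follows.
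\end{proof}

\subsection{Exact removal of the bias}

The following pathwise identity is the basis of the method.

\begin{lemma}\label{lem:identity}
Let $w,H^0,H^1,\dots$ be continuous adapted processes such that $H^k_0=0$ and $\dot H^k=(H^{k-1}-H^k)/\delta+w$ for $k\ge1$. Define
\[
B_k=\frac1\eps\av{Y\otimes H^k},\qquad e_k=A^{-1}\Big(\frac1T\int_0^T\sigma\dd W_t\otimes H^k_t-\frac\eps TY_T\otimes H^k_T+\eps\av{Y\otimes w}\Big).
\]
Then, for $k\ge1$,
\begin{equation}\label{eq:recursion}
B_k=QB_{k-1}+(I-Q)e_k .
\end{equation}
\end{lemma}

\begin{proof}
Since $H^k$ has finite variation, the product rule gives
\[
\mathrm d(\eps Y\otimes H^k)=-\frac1\eps AY\otimes H^k\dd t+\sigma\dd W\otimes H^k+\eps Y\otimes\Big(\frac{H^{k-1}-H^k}\delta+w\Big)\dd t .
\]
Integrating over $[0,T]$ and dividing by $T$, we find
\begin{equation}\label{eq:recursion2}
A(B_k-e_k)=\frac{\eps^2}\delta(B_{k-1}-B_k),
\end{equation}
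which is equivalent to \eqref{eq:recursion}.
\end{proof}

The next lemma is deterministic. Its point is that the bound does not involve $B_0$, which is the source of the bias, and that nothing is assumed on the separation of the eigenvalues of $A$.

\begin{lemma}\label{lem:extrapolation}
Let $N\ge n$ and $3n\eps^2\le\mathfrak c\delta$. Suppose that \eqref{eq:recursion} holds and that $u_k=GB_k+v_k$ for $1\le k\le2N+1$. Then, for all matrices $e$ and $v$ of the appropriate sizes,
\[
\|\mathcal E(u)-Ge-v\|\le8\max_k\|v_k-v\|+16\|G\|\max_k\|e_k-e\| .
\]
\end{lemma}

\begin{proof}
Put $c_*=Ge+v$ and $\eta=\max_k\|v_k-v\|+2\|G\|\max_k\|e_k-e\|$. Solving \eqref{eq:recursion} gives
\[
B_k=e+Q^k(B_0-e)+\sum_{j=1}^kQ^{k-j}(I-Q)(e_j-e).
\]
The operator norm of $Q$ is at most $(1+\mathfrak c\delta/\eps^2)^{-1}\le1/4$, so the sum has norm at most $\frac53\max_j\|e_j-e\|$. Therefore
\begin{equation}\label{eq:structure}
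\|u_k-c_*-GQ^k(B_0-e)\|\le\eta .
\end{equation}
Let $a_1,\dots,a_n$ be the eigenvalues of $A$, which satisfy $|a_i|\ge\mathfrak c$, and consider the real polynomial
\[
q(z)=\sum_{j=0}^Nq_jz^j=\frac{\det(zI-Q)}{\det(I-Q)}=\prod_{i=1}^n\Big(z+(z-1)\frac{\eps^2}{\delta a_i}\Big).
\]
We have $q(1)=1$ and $\sum_j|q_j|\le(1+2\eps^2/(\mathfrak c\delta))^n\le e^{2/3}<2$, so $q\in\mathcal P_N$. By the Cayley--Hamilton theorem $q(Q)=0$, and \eqref{eq:structure} yields $\|(q\star u)_k-c_*\|\le2\eta$ for $1\le k\le N+1$. Thus the minimizer $(p,c)$ of \eqref{eq:program} also satisfies $\|(p\star u)_k-c\|\le2\eta$ for these $k$. Finally,
\[
c-c_*=\sum_{j=0}^Nq_j\big(c-(p\star u)_{j+1}\big)+\sum_{j=0}^Np_j\big((q\star u)_{j+1}-c_*\big),
\]
because the double sum $\sum_{i,j}p_iq_ju_{i+j+1}$ cancels. Hence $\|c-c_*\|\le8\eta$.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
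Admissibility implies $\eps^2\le\mathfrak cc_0$. If $c_0$ is small, Lemmas~\ref{lem:moments}--\ref{lem:Gram} and \eqref{eq:increments} show that eventually $M_0$ is invertible, $\|M_0^{-1}\|\le C$ and $m_T\le CN\sqrt\delta\le C\sqrt{c_0}$. After decreasing $c_0$, we thus have eventually
\begin{equation}\label{eq:contraction}
M_0\text{ is invertible}\qquad\text{and}\qquad8m_T\|M_0^{-1}\|\le1/2 .
\end{equation}

Apply Lemma~\ref{lem:identity} with $H^k=Z^k$ and $w=0$. Let $e=A^{-1}T^{-1}\int_0^T\sigma\dd W\otimes F$, so that $Ge=\zeta_T$, and let $r_T=\max_{1\le k\le2N+1}\|e_k-e\|$. Since
\[
R_k-\theta_iM_k=GB_k+(\theta-\theta_i)M_k,
\]
we can use Lemma~\ref{lem:extrapolation} with $v=(\theta-\theta_i)M_0$. On the event \eqref{eq:contraction} it gives
\begin{equation}\label{eq:step}
\|\theta_{i+1}-\theta-\zeta_TM_0^{-1}\|\le8\|M_0^{-1}\|\big(m_T\|\theta_i-\theta\|+2\|G\|r_T\big),
\end{equation}
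and then, by induction,
\begin{equation}\label{eq:error}
\|\theta_i-\theta\|\le2^{-i}\|\theta\|+2\|M_0^{-1}\|\big(\|\zeta_T\|+16\|G\|r_T\big).
\end{equation}
We insert \eqref{eq:error} with $i=\lceil\log_2T\rceil-1$ into \eqref{eq:step}, and obtain eventually
\begin{equation}\label{eq:final}
\|\widehat\theta^{N,\delta}_T-\theta-\zeta_TM_0^{-1}\|\le CN\sqrt\delta\,\big(T^{-1}+\|\zeta_T\|\big)+Cr_T .
\end{equation}

It remains to bound $\zeta_T$ and $r_T$. Writing $Z^k-F$ as a telescoping sum, we get
\begin{equation}\label{eq:rT}
r_T\le\frac1{\mathfrak c}\sum_{k=1}^{2N+1}\Big(\Big\|\frac1T\int_0^T\sigma\dd W\otimes(Z^k-Z^{k-1})\Big\|+\frac\eps T\|Y_T\|\,\|Z^k_T\|\Big).
\end{equation}
The It\^o isometry, \eqref{eq:increments}, Lemmas~\ref{lem:moments} and~\ref{lem:filter}, and (c) give
\[
\E\|\zeta_T\|^2\le C/T,\qquad\E r_T\le CN\big(\sqrt{\delta/T}+\eps/T\big)\le CN\sqrt{\delta/T}.
\]
Together with \eqref{eq:final} and $N\sqrt\delta\le1$, this proves \eqref{eq:expansion} and the uniform rate.

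Now fix an admissible triple. By (a), $\zeta_T$ and the stochastic integrals in \eqref{eq:rT} tend to zero almost surely. So do the boundary terms, because $\|Z^k_T\|\le\sqrt{T/\delta}\,\|F\|_T$ by (c), $\|F\|_T$ is bounded for large $T$, and $\|Y_T\|/\sqrt T\to0$ by (b). The almost sure convergence follows from \eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s_0^2=\operatorname{tr}(G\Sigma_\infty G^\top)$, which is positive because $D\ne0$. We have $\eps U=GY+\eps\theta F$. By (b) and Lemma~\ref{lem:moments}, eventually $s_0/2\le\eps\|U\|_T\le2s_0$, uniformly in small $\eps$. Then $\widehat N$ belongs to the deterministic set
\[
\mathcal N_\eps=\{N\in\mathbb N:\ s_0/(2\eps)\le2^N\le4s_0/\eps\},
\]
which has at most four elements. For $N\in\mathcal N_\eps$, the width $\delta=2^{-N}$ is of order $\eps$ and $N$ is of order $\log(1/\eps)$. Hence all the triples $(\eps,2^{-N},N)$ with $N\in\mathcal N_\eps$ are admissible when $\eps\le\eps_0$ and $\eps_0$ is small. Theorem~\ref{thm:fixed} and a union bound over $\mathcal N_\eps$ give (i), (ii) and
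\[
\sqrt T(\widehat\theta_T-\theta)=\sqrt T\zeta_TM_0^{-1}+O_P\big(\sqrt\eps\log(1/\eps)\big)\qquad\text{uniformly in }\eps\le\eps_0 .
\]
Let $\eps\to0$ and $T\to\infty$. By Lemma~\ref{lem:Gram}, $M_0\to M$ in probability. The entries $(i,k)$ and $(j,l)$ of $\sqrt T\zeta_T$ are It\^o integrals with quadratic covariation $2D^S_{ij}(M_0)_{kl}$. If the quadratic covariations of a vector of It\^o integrals converge in probability to a constant matrix, the vector converges in law to the centered Gaussian with this covariance \cite[Chapter 1]{Kut04}. Slutsky's lemma now yields (iii).
\end{proof}

\section{L\'evy area correction}\label{sec:Levy}

To identify the whole equation \eqref{eq:limit}, we also need the matrix $D$, including its antisymmetric part. It can be extracted from the residual by the same extrapolation. Define
\[
\widehat\xi=U-\widehat\theta^{N,\delta}_TF,\qquad\mathcal J_k=\delta(K+\dots+K^k),\qquad\widehat D^{N,\delta}_T=\mathcal E\Big(\big(\av{\widehat\xi\otimes\mathcal J_k\widehat\xi\,}\big)_{k=1}^{2N+1}\Big)^{\!\top},
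\]
and let $\widehat D_T$ correspond to the choice \eqref{eq:tuning}. The L\'evy area correction is then estimated by $\sum_{i,j}(\widehat D_T)_{ij}\Gamma_ig_j$.

\begin{theorem}\label{thm:D}
Let Assumption~\ref{as:main} hold, and let $c_0$ and $\eps_0$ be as in Theorems~\ref{thm:fixed} and~\ref{thm:main}. For every admissible triple, $\lim_{T\to\infty}\widehat D^{N,\delta}_T=D$ almost surely, and $\widehat D^{N,\delta}_T-D=O_P(N\sqrt{\delta/T})$ uniformly over these triples. Likewise, $\lim_{T\to\infty}\widehat D_T=D$ almost surely for every fixed $\eps\le\eps_0$, and
\[
\widehat D_T-D=O_P\big(\sqrt{\eps/T}\,\log(1/\eps)\big)\qquad\text{uniformly in }\eps\le\eps_0 .
\]
\end{theorem}

\begin{proof}
Let $H^0=0$ and $H^k=\mathcal J_k\xi$. Then $\dot H^k=\xi-K^k\xi=(H^{k-1}-H^k)/\delta+\xi$, so Lemma~\ref{lem:identity} applies with $w=\xi$. We call the resulting matrices $B_k'$ and $e_k'$, and keep the notation $B_k$, $r_T$ from the proof of Theorem~\ref{thm:fixed}. Put $\Delta=\theta-\widehat\theta^{N,\delta}_T$, so that $\widehat\xi=\xi+\Delta F$. Then $\av{\widehat\xi\otimes\mathcal J_k\widehat\xi\,}=GB_k'+v_k$, where
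\[
v_k=\Delta\av{F\otimes H^k}+\delta\sum_{j=1}^k(GB_j+\Delta M_j)\Delta^\top .
\]
The matrix $e'=A^{-1}\Sigma_\infty G^\top$ satisfies $Ge'=D^\top$. Hence Lemma~\ref{lem:extrapolation} with $v=0$ gives
\begin{equation}\label{eq:Derror}
\|\widehat D^{N,\delta}_T-D\|\le8\max_k\|v_k\|+16\|G\|\max_k\|e_k'-e'\|,
\end{equation}
where
\begin{equation}\label{eq:eprime}
A(e_k'-e')=\frac1T\int_0^T\sigma\dd W\otimes H^k-\frac\eps TY_T\otimes H^k_T+\big(\av{Y\otimes Y}-\Sigma_\infty\big)G^\top .
\end{equation}

Fix first an admissible triple. Almost surely, $\|F\|_T$ and $\|\xi\|_T$ stay bounded as $T\to\infty$. By (c), so do $\|H^k\|_T$, $\|H^k_T\|/\sqrt T$, $B_j$ and $M_j$. Since $\Delta\to0$, we have $v_k\to0$. The three terms in \eqref{eq:eprime} tend to zero by (a) and (b). This proves the almost sure convergence.

We turn to the uniform bound. By \eqref{eq:noise} and an integration by parts,
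\[
H^1_t=\int_0^te^{-(t-s)/\delta}S\dd W_s-\eps GA^{-1}\big(Y_t-e^{-t/\delta}Y_0-(KY)_t\big),
\]
so $\sup_t\E\|H^1_t\|^2\le C\delta$. By (c), the increments $H^k-H^{k-1}=K^{k-1}H^1$ satisfy the same bound. The correlations of the Gaussian process $\bar Y$ decay exponentially, so $\E\|\av{Y\otimes Y}-\Sigma_\infty\|^2\le C\eps^2/T$. Telescoping as in \eqref{eq:rT}, we obtain
\[
\E\max_k\|e_k'-e'\|\le CN\sqrt{\delta/T},\qquad\E\max_k\|H^k\|_T\le CN\sqrt\delta .
\]
Moreover, \eqref{eq:increments} gives $\|B_{j-1}-B_j\|\le\eps^{-1}\|Y\|_T\,\omega_T$. By \eqref{eq:recursion2}, Lemma~\ref{lem:filter} and $\eps\le C\sqrt\delta$,
\[
\max_{1\le j\le2N+1}\|GB_j\|\le\|\zeta_T\|+Cr_T+C\frac\eps\delta\|Y\|_T\,\omega_T=O_P(1).
\]
Since $\|M_j\|\le\|F\|_T^2$ and $\Delta=O_P(T^{-1/2})$, it follows that $\max_k\|v_k\|=O_P(N\sqrt{\delta/T})$. The uniform bound now follows from \eqref{eq:Derror}. The statements on $\widehat D_T$ are obtained by a union bound over $\mathcal N_\eps$, as in the proof of Theorem~\ref{thm:main}.
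\end{proof}

We apply these results to the planar model of \cite[Section 5]{PRZ}, namely
\begin{equation}\label{eq:Levy}
\dot X_t=-\vartheta X_t+\sqrt{\kappa+\beta\|X_t\|^2}\,\frac{Y_t}\eps,\qquad A=\alpha I+\gamma J,\quad\sigma=\sqrt\eta I,\quad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},
\end{equation}
where all the constants are positive. With $\beta_0=\beta\eta/(\alpha^2+\gamma^2)$, the drift of the limit equation is $-Lx$, where
\[
L=\Big(\vartheta-\frac{\beta_0}2\Big)I+\frac{\gamma\beta_0}{2\alpha}J .
\]
In \cite[Theorem 5.3]{PRZ}, this matrix is recovered in the double limit \eqref{eq:PRZ}. The model has the form \eqref{eq:system} with $\varrho=\beta/\kappa$ and
\[
g(x)=\sqrt{1+\varrho\|x\|^2}\,I,\qquad f(x)=g(x)^{-1}x,\qquad\theta=-\vartheta I,\qquad G=\sqrt\kappa I .
\]
The ratio $\varrho$ need not be known in advance, because the path determines it. Indeed, the quadratic variation matrix of $\dot X$ has density $\kappa\eta\eps^{-4}(1+\varrho\|X_t\|^2)I$, and $\|X_t\|$ is not constant on $[0,1]$. If it were, either $\dot X$ would vanish, or $X\cdot\dot X$ would vanish with $X\ne0$, and both contradict this formula.

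\begin{corollary}
Consider \eqref{eq:Levy} with $\vartheta>\beta_0/2$, and let $\widehat L_T=-\widehat\theta_T-\varrho\widehat D_T^\top$. Then statements (i)--(iii) of Theorem~\ref{thm:main} hold with $\widehat L_T$ and $L$ in place of $\widehat\theta_T$ and $\theta$.
\end{corollary}

\begin{proof}
Let $V(x)=(2\varrho)^{-1}\log(1+\varrho\|x\|^2)$. Then $\Gamma_iV=f_i$ and $\Gamma_if_j=\mathbf 1_{\{i=j\}}-\varrho f_if_j$. Since $\|f\|^2\le1/\varrho$, all the iterated derivatives of $V$ and $f$ along the $\Gamma_i$ are bounded. A direct computation gives $\varrho D=\frac{\beta_0}2I+\frac{\gamma\beta_0}{2\alpha}J$, and therefore
\[
\mathcal LV=\frac{\beta_0}\varrho-\Big(\vartheta+\frac{\beta_0}2\Big)\|f\|^2\longrightarrow\frac{\beta_0/2-\vartheta}\varrho<0\qquad\text{as }\|x\|\to\infty .
\]
So Assumption~\ref{as:main}(M) holds. Moreover, $b(x)=\varrho D^\top x$ and $L=-\theta-\varrho D^\top$. We conclude by Theorems~\ref{thm:main} and~\ref{thm:D}, since $-\Xi$ and $\Xi$ have the same law.
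\end{proof}

\section{Noise of unbounded dimension}\label{sec:minimax}

The Cayley--Hamilton theorem in Lemma~\ref{lem:extrapolation} requires $n$ to be finite. One may ask whether exponential decay of the correlations would suffice for the rate $T^{-1/2}$. We show that it does not, already for the scalar linear equation.

Let $d=\ell=1$, $g=1$ and $f(x)=-x$, with zero initial conditions and scalar $W$. Let $\mathcal M$ be the class of all such models, with $n$ arbitrary, for which
\[
\tfrac12\le\theta\le1,\qquad Ay\cdot y\ge\|y\|^2,\qquad\|G\|\le2,\qquad\|\sigma\|\le2,\qquad|S|\ge\tfrac12 .
\]
Each of them satisfies Assumption~\ref{as:main}.

\begin{theorem}\label{thm:minimax}
There is an absolute constant $\eps_*>0$ such that the following holds for every fixed $\eps\le\eps_*$, with $a_T=T^{-(1-\eps^2)/2}$.
\begin{itemize}
\item[(i)] If $N^{3/2}\eps\le\eps_*$ and $\delta=3N\eps^2$, then $\widehat\theta^{N,\delta}_T-\theta=O_P(T^{-1/2})$ uniformly over the models in $\mathcal M$ with $n\le N$.
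\item[(ii)] There is an estimator whose error is $O_P(a_T)$ uniformly over $\mathcal M$.
\item[(iii)] There is $c_\eps>0$ such that, for all large $T$, every estimator $\check\theta_T$ based on $(X_t)_{t\le T}$ satisfies
\[
\sup_{\mathcal M}\Prob\big(|\check\theta_T-\theta|\ge c_\eps a_T\big)\ge1/4 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\lambda=\eps^{-2}$ and $\tau=(\log T)/(2\lambda)$, so that $e^{-\lambda\tau}=T^{-1/2}$ and $e^{-(\lambda-1)\tau}=a_T$. Denote by $*$ the convolution on $[0,\infty)$. We have $\xi_t=\int_0^th(t-s)\dd W_s$ and $X_t=\int_0^t\phi(t-s)\dd W_s$, with kernels
\[
h(t)=\lambda Ge^{-\lambda At}\sigma,\qquad\phi=e^{-\theta\,\cdot}*h .
\]
From $|h(t)|\le4\lambda e^{-\lambda t}$ and $\int_0^\infty h=S$ we get $|\phi(t)-Se^{-\theta t}|\le C(\lambda^{-1}e^{-\theta t}+e^{-\lambda t})$. Here and in the proof of (i), the constants $c,C$ are absolute. Hence $\E X_t^2\le C$ and, if $\eps_*$ is small, for $s\ge0$ and $t\ge s+1$,
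\begin{equation}\label{eq:covariance}
\E[X_tX_{t-s}]=\int_0^{t-s}\phi(r+s)\phi(r)\dd r\ge e^{-\theta s}\Big(\frac14\int_0^1e^{-2r}\dd r-\frac C\lambda\Big)\ge ce^{-s}.
\end{equation}
For fixed $\eps$, $k$ and $\delta\le1$, the kernels of $\xi$, $X$ and $Z^k$ are $O(e^{-t/2})$ uniformly on $\mathcal M$. By the formula for Gaussian fourth moments, the time average of a product of two of these processes, one of them possibly delayed, has variance $O(1/T)$. This bound is uniform in the model and in the delay.

\emph{Proof of (i).} We have $X-KX=\delta K\xi-\theta\delta KX$. The kernel of $\delta K\xi$ is $e^{-\cdot/\delta}*h$, whose squared $L^2$ norm is at most $8\delta$. Thus $\E\omega_T^2\le C\delta$, and \eqref{eq:increments} gives $|\E(M_k-M_0)|\le CN\sqrt\delta\le C\eps_*$. Combine this with \eqref{eq:covariance} for $s=0$ and the variance bound. For small $\eps_*$, both $M_0\ge c/2$ and \eqref{eq:contraction} then hold with probability tending to one, uniformly in the model. Since $\E\|Y_t\|^2\le2$, the It\^o isometry and \eqref{eq:rT} give $\E|\zeta_T|+\E r_T\le CNT^{-1/2}$. The claim follows from \eqref{eq:error}, which only used \eqref{eq:contraction} and the hypotheses of Lemma~\ref{lem:extrapolation}.

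\emph{Proof of (ii).} We use the classical delayed instrument \cite{SoS83}, and set
\[
\check\theta_T=-\frac{\int_\tau^TX_{t-\tau}\dd X_t}{\int_\tau^TX_{t-\tau}X_t\dd t}=\theta-\frac{T^{-1}\int_\tau^TX_{t-\tau}\xi_t\dd t}{T^{-1}\int_\tau^TX_{t-\tau}X_t\dd t}.
\]
In the last fraction, the numerator has mean $O(e^{-\lambda\tau})=O(T^{-1/2})$. By \eqref{eq:covariance}, the denominator has mean at least $ce^{-\tau}/2=cT^{-\eps^2/2}/2$ for large $T$. Both have variance $O(1/T)$, so the fraction is $O_P(a_T)$.

\emph{Proof of (iii).} Constants may now depend on $\eps$, but not on $T$. We compare two models. The first has $n=1$ and $\theta=G=A=\sigma=1$, with kernels $h_0(t)=\lambda e^{-\lambda t}$ and $\phi_0$. The second has drift coefficient $\theta'=1-\eta$, where $\eta=a(\lambda-1)a_T$ and $a>0$ is a small constant. We take $T$ so large that $\eta\le1/2$. The kernel
\[
h_*(t)=h_0(t)-\eta\phi_0(t)=\lambda e^{-\lambda t}\Big(1-a\big(e^{(\lambda-1)(t-\tau)}-e^{-(\lambda-1)\tau}\big)\Big)
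\]
would hide the change of drift completely, since $\phi_0=e^{-\theta'\cdot}*h_*$. It decays too slowly to come from a model in $\mathcal M$, so we modify it after time $\tau$.

Fix a real Schwartz function $\psi$ with $\psi(t)=e^{(\lambda-1)t}$ for $t\le0$. Approximate the Fourier inversion integral of $\psi(\cdot-\tau)$ by a Riemann sum. This gives a finite sum $P(t)=\sum_j\alpha_j\cos(\omega_jt+\varphi_j)$ with
\[
\sum_j|\alpha_j|\le C_\psi,\qquad\sup_{t\in[0,T]}|P'(t)-\psi'(t-\tau)|\le T^{-1/2},
\]
where $C_\psi$ does not depend on $T$. Define $h_1(t)=\lambda e^{-\lambda t}\big(1-a(P(t)-P(0))\big)$.

The last factor is a finite sum of terms $\beta_j\cos(\omega_jt+\varphi_j')$ with $\beta_j\ge0$ and $\sum_j\beta_j\le1+2aC_\psi$. Take $A$ block diagonal with blocks $I+\lambda^{-1}\omega_jJ$. Let the corresponding blocks of $G^\top$ and $\sigma$ be planar vectors of length $\sqrt{\beta_j}$, at the angle which produces the phase $\varphi_j'$. Then $h_1(t)=\lambda Ge^{-\lambda At}\sigma$ and $Ay\cdot y=\|y\|^2$. Moreover, $\|G\|^2=\|\sigma\|^2\le1+2aC_\psi$ and $S=\int_0^\infty h_1\ge1-2aC_\psi$. For small $a$, the second model thus belongs to $\mathcal M$.

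We now compare the two laws. Since $h_1(0)=h_*(0)$, we have $h_1-h_*=h_0*w$, where
\[
w(t)=-ae^{-\lambda t}\big(P'(t)-(\lambda-1)e^{(\lambda-1)(t-\tau)}\big).
\]
On $[0,\tau]$ we have $|w(t)|\le aT^{-1/2}e^{-\lambda t}$, and on $[\tau,T]$ we have $|w(t)|\le CaT^{-1/2}e^{-(t-\tau)}$. By the identity $e^{-\theta'\cdot}=e^{-\cdot}+\eta\,e^{-\cdot}*e^{-\theta'\cdot}$, the kernel of $X$ in the second model is
\[
e^{-\theta'\cdot}*h_1=\phi_0+\phi_0*\rho,\qquad\rho=w+\eta\,e^{-\theta'\cdot}*w,\qquad\|\rho\|_{L^2(0,T)}\le CaT^{-1/2}.
\]
By the stochastic Fubini theorem, the second model is therefore the first one driven by $W+\int_0^\cdot z_t\dd t$ instead of $W$, where $z_t=\int_0^t\rho(t-s)\dd W_s$. For any adapted $z$, the relative entropy of the law of $W+\int_0^\cdot z_t\dd t$ on $[0,T]$ with respect to Wiener measure is at most $\frac12\E\int_0^Tz_t^2\dd t$ \cite[Proposition 1]{Leh13}. Here this is at most $Ca^2$. By Pinsker's inequality, for small $a$ the two laws of $(X_t)_{t\le T}$ are within $1/2$ in total variation. The events $\{|\check\theta_T-1|<\eta/2\}$ and $\{|\check\theta_T-\theta'|<\eta/2\}$ are disjoint. Hence, under one of the two models, the error is at least $\eta/2$ with probability at least $1/4$.
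\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the white noise limit of a system driven by colored noise can be learned exactly from data with a fixed small correlation time. The bias left by one exponential filter becomes a matrix geometric sequence when the filter is iterated, and a convex program removes it without identifying the noise. This replaces the double limit of \cite{PRZ} by a single limit in time, with the parametric rate uniformly in $\eps$, for the drift as well as for the L\'evy area correction. Theorem~\ref{thm:minimax} shows that this rate cannot hold uniformly over noises of all dimensions.

Several questions remain open. The threshold $\eps_0$ in Theorem~\ref{thm:main} is not explicit, because Lemma~\ref{lem:Gram} relies on compactness. For multiplicative noise we need a diffusion function of the form $g(x)G$, with $g$ invertible and either known or determined by the path. Finally, we have treated neither stochastic gradient descent in continuous time nor discrete and noisy observations. For the latter, the rule \eqref{eq:tuning} would have to be replaced by one which does not differentiate the data.

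\end{document}
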